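# Fibonacci Search with Lost Probes

Claude

*Autonomous unpublished manuscript*

## Abstract

Parallel Fibonacci search locates the minimum of a convex function with $k$ simultaneous probes per round, and it relies on every probe being answered. We ask how fast a deterministic search can be when an adversary erases up to $e$ probes in each round.

If $e+2$ does not divide $k+1$, the optimal shrinking factor is $1/(\lfloor k/(e+2)\rfloor+1)$. If $k+1=q(e+2)$ and $q\ge 3e+2$, we find the exact optimum for every number of rounds. It obeys the recurrence $F_{n+1}=qF_n+(q-e)F_{n-1}$. For each $e\ge1$ the threshold $3e+2$ is sharp: below it, other searches are faster than this recurrence predicts. There we determine the reciprocal of the shrinking factor to within $1/(2q)$, except when $e<q\le 2e$, where we determine it to within $1/4$.

**Keywords:** *Fibonacci search, block search, convex function, erasures*

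## 1 Introduction

Let $f$ be an unknown continuous convex function on $[0,1]$. In each round a searcher submits $k\ge1$ points, with repetitions allowed. An adversary erases at most $e$ of these probes, and the searcher learns $f$ at the others. This models $k$ processors of which only the fastest $k-e$ are awaited. After $n$ rounds the searcher names an interval that must contain a minimizer. Let $D_n$ be the infimum, over deterministic strategies, of the worst-case length of this interval. Since $D_{n+n'}\le D_nD_{n'}$, the *shrinking factor*
$$\rho_{k,e}=\lim_{n\to\infty}D_n^{1/n}$$
exists.

The case $e=0$ is classical. Kiefer [7] solved $k=1$, and Avriel and Wilde [1, 2] and Karp and Miranker [6] solved general $k$, all for unimodal functions. Lin and Tsai [8] study convex functions through a principle of balance, which makes the gaps between probes periodic with period two. Their factors are optimal for even $k$, but for odd $k\ge3$ those of [1, 2] are smaller. Our question arises from their principle, because a lost probe merges two gaps and destroys the balance.

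Delayed answers in unimodal search are treated in [4], lost answers in binary search in [5], and slow processors in gradient estimation in [3]. We know of no earlier treatment of lost probes in block search. One can send each probe $e+1$ times and apply [1], which gives a factor of about $2(e+1)/k$ for large $k$. Equal spacing already gives about $(e+2)/k$. Our concern is the exact value.

We first remove the function from the problem. Throughout, let
$$m=e+2 .$$
A *state* $(a,b)$, with $a,b\ge0$, describes an interval that an evaluated point, the *pivot*, cuts into parts of lengths $a$ and $b$. A *pattern* for $(a,b)$ is a sequence
$$0=x_0\le x_1\le\dots\le x_{k+2}=a+b$$
with a pivot index $p\in\{1,\dots,k+1\}$ such that $x_p=a$. The other $k$ interior points are the probes. A triple of indices $i<c<j$ is *admissible* if $j-i\le m$ and if $p=c$ whenever $i<p<j$. Its *outcome* is the state $(x_c-x_i,\,x_j-x_c)$. This outcome arises when $x_c$ is best and the other probes between $x_i$ and $x_j$ are lost.

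Let $S_0$ be the set of states with $a+b\le1$. Let $S_{n+1}$ be the set of states having a pattern whose admissible triples all have outcomes in $S_n$. By induction, each $S_n$ is compact and symmetric. It is also closed under decreasing either coordinate, since the two sides of a pattern can be contracted separately. Put
$$L_n=\max\{a+b:(a,b)\in S_n\},\qquad U_n=\max\{b:(0,b)\in S_n\}.$$
Then $L_n/2\le U_n\le L_n$.

The first observation shows in particular that numerical values of a convex function are worth no more than comparisons. For ordinary sequential search this was noted by Witzgall [9].

**Observation 1** *We have $D_n=1/U_n$. Hence $1/\rho_{k,e}=\lim L_n^{1/n}$.*

*Proof.* Rescale the domain to $[0,B]$. We show that a final length arbitrarily close to $1$ can be guaranteed if $(0,B)\in S_n$, and that length $1$ cannot be guaranteed otherwise.

*The searcher.* Suppose $(0,B)\in S_n$, and regard $f$ as known and equal to $+\infty$ to the left of $0$. After $t$ rounds keep an ideal triple $x\le y\le z$ whose state is in $S_{n-t}$. Also keep an actual triple $x'<y'<z'$, within $2^t\delta$ of it in each coordinate, such that $f(y')$ is known and $[x',z']$ contains a minimizer. Start with $(0,0,B)$ and $(-\delta,-\delta/2,B)$.

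Take a pattern on $[x,z]$ witnessing membership in $S_{n-t}$. Move its points by at most $2^{t+1}\delta$ so that they increase strictly, with ends $x',z'$ and pivot $y'$, and probe them. Among the interior points with known values, let $c$ index the rightmost one of least value. Let $i<c<j$ be the nearest indices that have known values or are ends. By convexity there is a minimizer between the points $i$ and $j$. The triple $(i,c,j)$ is admissible, so the invariant persists. The final length is at most $1+2^{n+1}\delta$.

*The adversary.* Suppose $(0,B)\notin S_n$. Keep a convex function $G$ on $\mathbb R$, a level $\gamma$, and the open interval $I=\{G<\gamma\}$, with these properties.

- All answers so far agree with $\max(G,\gamma)$.
- At most one answered point lies in $I$, and $G>\gamma$ at all other answered points.
- Let $y$ be the answered point in $I$, or the left end of $I$ if there is none. The state of $I$ with pivot $y$ is not in $S_t$, where $t$ is the number of remaining rounds.

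Start with $G(x)=\max(-x,x-B)$ and $\gamma=0$. The next $k$ probes form a pattern on $I$ if probes outside $I$ are counted at its right end. Some admissible triple $(i,c,j)$ has its outcome outside $S_{t-1}$. Erase the probes with indices strictly between $i$ and $j$, other than $c$. Then no answered point except possibly $x_c$ lies in $(x_i,x_j)$. Set
$$V(x)=\max(x_i+\delta-x,\;x-x_j+\delta),\qquad \gamma'=\gamma-\tau\max(V(y),0),\qquad G'=\max(G,\gamma'+\tau V),$$
and answer with $\max(G',\gamma')$.

Choose $\delta>0$ small, and then $\tau>0$ small. The old answers are unchanged, and $\{G'<\gamma'\}=(x_i+\delta,x_j-\delta)$. All answered points outside this interval have $V>0$, hence $G'>\gamma'$. The new state is outside $S_{t-1}$ because that set is closed and symmetric.

At the end $I$ is longer than $1$. For any $s\in I$ and small $\tau>0$, the convex function $\max\bigl(G(x),\,\gamma+\tau(|x-s|-|y-s|)\bigr)$ agrees with all answers and has $s$ as its only minimizer. So the searcher's interval must contain $I$. □

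**Observation 2** *If a pattern has all its outcomes in $S_n$, then any run of at most $m$ consecutive gaps has length at most $L_n$. Hence $L_{n+1}\le\lceil (k+2)/m\rceil L_n$. If $k+1=qm$, then every $(a,b)\in S_{n+1}$ satisfies*
$$a\le jL_n\quad\text{and}\quad b\le(q+1-j)L_n\qquad\text{for some } j\in\{1,\dots,q\}.\tag{1}$$

*Proof.* Extend the run to at least two gaps. It then spans an admissible triple, whose center is the pivot if the pivot is inside. For (1), take $j=\lceil p/m\rceil$. There are at most $jm$ gaps to the left of the pivot and at most $(q+1-j)m$ to its right. □

## 2 Main Results

Without losses the answer depends on the parity of $k$. With losses it depends on $k$ modulo $m$, and all residues but one are easy.

**Theorem 1 (Grouped search)** *If $m$ does not divide $k+1$, then $D_n=(\lfloor k/m\rfloor+1)^{-n}$ for all $n$.*

*Proof.* Let $g=\lfloor k/m\rfloor$. Then $k+2\le(g+1)m$, so $U_n\le L_n\le(g+1)^n$ by Observation 2.

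Conversely, suppose $(0,h)\in S_n$. For the state $(0,(g+1)h)$, put $m$ probes at each of $h,2h,\dots,gh$ and the rest at $0$. Any $m$ consecutive gaps include at most one nonzero gap. So every outcome is $(0,0)$, $(0,h)$ or $(h,0)$, and $U_{n+1}\ge(g+1)U_n$. □

For the rest of this section let $k+1=qm$. A pattern now has $qm+1$ gaps. We arrange its points in *rows* by writing
$$x(t,s)=x_{tm-s},\qquad 0\le s\le e+1 .$$
Rows $1,\dots,q$ have $m$ points each. Row $0$ consists of the left end $x(0,0)$, and row $q+1$ of the right end $x(q+1,e+1)$.

**Theorem 2 (Fibonacci search with lost probes)** *Let $k+1=q(e+2)$ with $q\ge3e+2$. Define*
$$F_0=1,\qquad F_1=q+1,\qquad F_{n+1}=qF_n+(q-e)F_{n-1}.$$
*Then $D_n=1/(qF_{n-1})$ for all $n\ge1$. In particular,*
$$\rho_{k,e}=\frac{2}{q+\sqrt{q^2+4(q-e)}}.$$

We need a construction and an upper bound. The construction extends the period-two patterns of [1, 8] to period $m$. For $0\le(e+1)v\le P$, the *comb* $C(P,v)$ is the sequence
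$$x(t,s)=tP-sv,$$
of length $T=(q+1)P-(e+1)v$.

**Lemma 1** *If $(sv,P-sv)\in S_n$ for $s=1,\dots,e+1$, then $(y,T-y)\in S_{n+1}$ for every point $y$ in rows $1,\dots,q$ of $C(P,v)$.*

*Proof.* Every admissible triple can be widened to a triple with $j-i=m$ and the same center. The two sides of the wider triple are $sv$ and $P-sv$, in some order, for some $s\in\{1,\dots,e+1\}$. So all outcomes are in $S_n$, wherever the pivot is. □

For the upper bound, consider a pattern whose outcomes lie in $S_n$, with $n\ge1$. A run of at most $m-1$ gaps without the pivot index strictly inside is one side of an admissible triple. By (1),
$$\text{such a run has length at most } qL_{n-1}.\tag{2}$$

**Lemma 2** *Let $0\le w\le1$, and let $r$ be an integer with $0\le r\le e$ and $e+2r+2\le q$. If $L_{n-1}\le h$ and $L_n\le(q+w)h$, then*
$$L_{n+1}\le\bigl[q^2+q+(q-e)w-r\min(1-w,\,2w-1)\bigr]h .$$

*Proof.* Measure lengths in units of $h$, and take a pattern with all outcomes in $S_n$. Put
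$$\eta=1-w,\qquad \xi=\max(0,3\eta-1),\qquad u(t,s)=x(t,s)-t(q+w)+s .$$
Then $u(0,0)=0$. We will show that
$$u(q+1,e+1)\le r\xi+(e+1-r)\eta.\tag{3}$$
The pattern has length $(q+1)(q+w)-(e+1)+u(q+1,e+1)$, and $\eta-\xi=\min(1-w,2w-1)$. So (3) implies the lemma.

For $0\le t\le q$, call the passage from row $t$ to row $t+1$ *step $t$*. Call it *free* if neither row contains the pivot. There are $q-1$ free steps. The following rules hold whenever the points involved exist.

- **(A)** At every step, $u(t+1,s)\le u(t,s)$.
- **(B)** At a free step, $u(t+1,s+1)\le u(t,s)+\eta$.
- **(C)** At a free step, if $s<\ell$ and $u(t+1,\ell)<u(t+1,s)+1$, then $u(t+1,\ell)\le u(t,s)+\eta$.

Rule (A) is Observation 2, and (B) is (2). For (C), the points $x(t,s)$, $x(t+1,\ell)$, $x(t+1,s)$ form an admissible triple. By hypothesis its right side exceeds $\ell-s-1$. By (1), its left side is then at most $q+1-(\ell-s)$, which is the claim.

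For $s\le\ell$, say that the pair $(s,\ell)$ *holds* at row $t$ if
$$u(t,s)\le s\xi\qquad\text{and}\qquad u(t,\ell)\le s\xi+\eta .$$
The pair $(0,0)$ holds at row $0$. By (A), a pair that holds at one row holds at all later rows up to $q$. While $s<r$ and $\ell\le e$, go to the next unused free step $t$ and advance as follows.

1. If $s=\ell$, then $(s,\ell+1)$ holds at row $t+1$ by (B).
2. If $s<\ell$ and $u(t+1,\ell+1)<u(t+1,s)+1$, then $(s,\ell+1)$ holds at row $t+1$ by (C).
3. Otherwise, (B) gives
$$u(t+1,s)\le u(t+1,\ell+1)-1\le s\xi+2\eta-1 .$$
Use one more free step $t'$. By (A) and (B),
$$u(t'+1,s+1)\le s\xi+3\eta-1\le(s+1)\xi .$$
So $(s+1,\ell)$ holds at row $t'+1$.

Reaching $(s,\ell)$ uses exactly $2s+\ell$ free steps. This number never exceeds $2r+e\le q-2$. Hence the required free steps exist, and none of them is step $q$.

If the process stops with $\ell=e+1$, then $u(t,e+1)\le r\xi+\eta$ at the current row $t$. Now (3) follows from (A) and $r\le e$.

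Otherwise it stops with $s=r\le\ell\le e$. Then $u(t,\ell)\le r\xi+(\ell-r)\eta$, whether $\ell=r$ or $\ell>r$. At least $q-1-2r-\ell\ge e+1-\ell$ free steps remain. Apply (B) at the next $e+1-\ell$ of them, and (A) at all other steps. This gives (3). □

*Proof of Theorem 2.* Set $P_0=1$, $v_0=0$, and
$$P_{n+1}=(q+1)P_n-(e+1)v_n,\qquad v_{n+1}=P_n-v_n .$$
We claim that $(sv_n,P_n-sv_n)\in S_n$ for $s=1,\dots,e+1$. This is clear for $n=0$. The comb $C(P_n,v_n)$ has length $P_{n+1}$, and since $e+1\le q$ it contains the points $x(s,s)=sv_{n+1}$. Lemma 1 completes the induction.

We have $P_1=q+1$ and $(e+1)v_{n+1}=P_{n+1}-(q-e)P_n$. Substituting into the definition of $P_{n+2}$ shows that $P_n=F_n$. Thus $L_n\ge F_n$. Taking the pivot at $x_1$ in the same comb leaves length $qF_n$ to its right, so $U_{n+1}\ge qF_n$.

For the converse, write $F_n=(q+w_n)F_{n-1}$. Then $w_1=1$ and $w_{n+1}=(q-e)/(q+w_n)$. Since $q\ge3e+2$, it follows that
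$$\frac23\le\frac{q-e}{q+1}\le w_n\le1 .$$
We have $L_0=F_0$, and $L_1\le F_1$ by Observation 2. Inductively, Lemma 2 with $r=e$, $h=F_{n-1}$ and $w=w_n$ gives
$$L_{n+1}\le(q^2+q+qw_n-e)F_{n-1}=F_{n+1}.$$
Finally, (1) gives $U_{n+1}\le qL_n=qF_n$. Observation 1 completes the proof. □

When $q\le3e+1$, it pays to abandon the repeated comb.

**Theorem 3 (Heavy losses)** *Let $e\ge1$ and $k+1=q(e+2)$ with $1\le q\le3e+1$. Put $\lambda=1/\rho_{k,e}$ and $M=q^2+q+(q-e)/2$.*

*(a) We always have $\lambda\ge q+\frac12$. If $q\le e$, then*
$$\lambda\le\frac{1+\sqrt{4q^2+1}}2<q+\frac12+\frac1{8q}.$$

*(b) If $q>e$, then $\lambda^2\le M+1$.*

*(c) If $q>2e$, then $\lambda^2\ge M$. If $q=3e+1$, then $\lambda^2\ge M+\frac1{10}$.*

*Proof.* Let $P=q+\frac12$. For $\delta\ge0$ and $h>0$ put
$$B_\delta(h)=\{(jh,\,(P+\delta-j)h):j=1,\dots,q\}.$$
This set lies in $S_0$ when $h=1/(P+\delta)$.

**(a)** We show that $B_0(h)\subset S_n$ implies $B_0(Ph)\subset S_{n+1}$, which gives $\lambda\ge P$. Use $h$ as the unit. Then $S_n$ contains every pair of positive multiples of $\frac12$ with sum $P$, since one member of such a pair is an integer in $[1,q]$. By decreasing coordinates, it also contains every pair of nonnegative multiples of $\frac12$ with sum at most $q$.

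Fix $j\in\{1,\dots,q\}$. Take the following pattern, with pivot $x(j,0)=jP$:
$$x(t,s)=\begin{cases}tP,& t\le j,\ s=0,\\ tq,& t\le j,\ s\ge1,\\ tq+\frac12,& t>j.\end{cases}$$
It is nondecreasing, and its points are multiples of $\frac12$. The run from $x(t,s)$ to $x(t+1,s)$ has length at most $q$, except in two cases where its length is $P$.

- If $t<j$ and $s=0$, every interior point of the run is at $(t+1)q$, strictly between the ends.
- If $t=j$ and $s\ge1$, the pivot is strictly between the ends. So it is the center of any admissible triple of length $P$ in this run.

Thus every outcome either has length at most $q$, or has length $P$ and two positive sides. All outcomes therefore lie in $S_n$. The pattern has length $q^2+q+\frac12>P^2$, so $(jP,(P-j)P)\in S_{n+1}$.

If $q\le e$, then $qm+1\le(q+1)(m-1)$. Cut any pattern into $q+1$ runs of at most $m-1$ gaps. At most one run has the pivot strictly inside. Observation 2 and (2) give $L_{n+1}\le L_n+q^2L_{n-1}$, which yields the upper bound.

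**(b)** If $q=e+1$, cut a pattern into one run of $m$ gaps and $q$ runs of $m-1$ gaps. As above, $L_{n+1}\le2L_n+q(q-1)L_{n-1}$. Since $q\ge2$, we get $(\lambda-1)^2\le q^2-q+1\le(q-\frac14)^2$. Hence
$$\lambda^2\le2\lambda+q^2-q\le q^2+q+\tfrac32=M+1.$$

Now let $q\ge e+2$. Put
$$r=\lfloor(q-e-2)/2\rfloor,\qquad d=q-e-2r\in\{2,3\},\qquad \mu=\sqrt{M+1},\qquad w=\mu-q.$$
Then $0\le r\le e$ and $0\le w\le1$. From $q\le3e+1$ we get $\mu^2<(q+\frac23)^2+1$, so $w-\frac23<\frac1{2q}$. The bracket in Lemma 2 equals
$$M+d(w-\tfrac12)+3r\max(0,w-\tfrac23),$$
which is at most
$$M+\frac d6+\frac{d+3r}{2q}\le M+1,$$
because $d+3r=q-e+r\le q$. Since $L_0\le2$ and $L_1\le2\mu$, induction gives $L_n\le2\mu^n$.

**(c)** Let $\delta=\frac1{10}$ if $q=3e+1$, and $\delta=0$ otherwise. Put $M'=M+\delta$. In both cases $(e+1)/(q+1)\le\frac12-\delta$. As $M'\ge q(q+1)$, this gives
$$(e+1)q\le(\tfrac12-\delta)M'.\tag{4}$$
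We show that $B_\delta(h)\subset S_n$ implies $B_\delta(M'h)\subset S_{n+2}$, which gives $\lambda^2\ge M'$. Again use $h$ as the unit.

Take the comb $C(P,\frac12)$, whose length is $M$, and move every noninteger point to the right by $\delta$. Before the move, a triple spanning $m$ gaps has one integer side $j\in[1,q]$ and one side $P-j$. The first side is unchanged, and the second grows by at most $\delta$. So all outcomes are in $S_n$, wherever the pivot is.

If $\delta>0$, then $q-e$ is odd and $M$ is not an integer. So the new length is $M'$ in both cases. The points $x(s,s)=sq$ have not moved. Therefore
$$(sq,\,M'-sq)\in S_{n+1}\qquad(s=1,\dots,e+1).$$
Apply Lemma 1 to $C(M',q)$ with pivot $jM'$, where $1\le j\le q$. It gives
$$\bigl(jM',\,(q+1-j)M'-(e+1)q\bigr)\in S_{n+2}.$$
By (4), the second coordinate is at least $(P+\delta-j)M'$, as required. □

**Corollary 1 (Sharp threshold)** *Let $e\ge1$, $k+1=q(e+2)$ and $\lambda=1/\rho_{k,e}$. Then $\lambda^2\ge q\lambda+q-e$, with equality if and only if $q\ge3e+2$.*

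*Proof.* Theorem 2 gives equality for $q\ge3e+2$. If $q\le2e$, Theorem 3(a) gives $\lambda(\lambda-q)\ge\frac q2+\frac14>q-e$.

For $2e<q\le3e+1$, let $w>0$ solve $w(q+w)=q-e$. We must show that $\lambda>q+w$. Expanding gives
$$(q+w)^2=M+\frac{q-3e}2-w^2 .$$
If $q\le3e$, this is less than $M$. If $q=3e+1$, then $0.64\,(q+0.64)<2e+1$, so $w>0.64$ and $(q+w)^2<M+\frac1{10}$. Theorem 3(c) finishes both cases. □

## 3 Conclusion and remarks

When $e$ probes can be lost per round, the role of odd $k$ passes to $k\equiv-1\pmod{e+2}$. For $e=0$, Theorems 1 and 2 recover the classical optimum of [1, 6] for every $k\ge2$. For $q=1$ and $e\ge1$, sending each golden section probe $e+1$ times meets the upper bound in Theorem 3(a), so $\rho_{e+1,e}=(\sqrt5-1)/2$. Figure 1 lists the first nontrivial factors for one lost probe.

| $k$ | 2 | 5 | 8 | 11 | 14 | 17 |
|---|---|---|---|---|---|---|
| no loss, $\rho_{k,0}$ | 0.5 | 0.264 | 0.2 | 0.145 | 0.125 | 0.101 |
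| one loss, $\rho_{k,1}$ | 0.618 | 0.365–0.400 | 0.267–0.278 | 0.210–0.216 | 0.175 | 0.148 |
| each probe sent twice | 0.618 | 0.5 | 0.333 | 0.264 | 0.207 | 0.2 |

Figure 1: Shrinking factors for $k\equiv2\pmod3$. Ranges are the bounds of Theorem 3.

The search of Theorem 2 has a stationary form, analogous to the golden section method. Let $\lambda=1/\rho_{k,e}$. If $P=(\lambda+1)v$, then the update of $(P,v)$ in the proof multiplies both numbers by $\lambda$. So after the start, one comb can be rescaled in every round, and its probes are distinct. The strategies of Theorems 1 and 3(a) use arbitrarily close probes.

Our searchers use only comparisons, and our adversary produces a convex function with a unique minimizer. All the results therefore hold for strictly unimodal functions as well.

We have not found the exact factor for $2\le q\le3e+1$. Theorem 3 determines $1/\rho_{k,e}$ to within $1/(8q)$ for $q\le e$, and to within $1/(2q)$ for $q>2e$. For $e<q\le2e$ it gives $q+\frac12\le1/\rho_{k,e}\le q+\frac34$.
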